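\documentclass[english]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}\newtheorem{rem}{Remark}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\tp}{\mathrm{T}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\spr}{spr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{How Much Faster Than Virtual Oscillator Control? Sharp Small-Signal Limits Set by Droop Laws in Resistive Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Inverters that emulate Van der Pol oscillators obey droop laws after averaging. This paper asks how much faster another controller with the same droop laws can synchronize. We consider identical inverters in resistive networks whose nonzero Laplacian eigenvalues lie in an interval $[a,b]$, and we measure the worst-case small-signal decay rate at a synchronous state with no line currents. There are three main results. First, no controller with a passive linearization, of any finite order, outperforms the averaged oscillator by more than the factor $K(a/b)$, the complete elliptic integral of the first kind. This factor is below $1.69$ for $b\ge2a$ and tends to $\pi/2$ as $b/a\to\infty$, and we construct controllers that approach it. Second, we find the exact limit for phasor controllers, passive or not, with arbitrary coupling between amplitude and phase. Third, a four-state time-domain controller that is not passive attains any prescribed rate, although under small loads it has exactly the steady states of the averaged oscillator.
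\end{abstract}

\section{Introduction}

\IEEEPARstart{I}{n} an islanded microgrid there is no bulk system to set the frequency, and the inverters must agree on a waveform using only their own terminal measurements. Droop control~\cite{Chandorkar} does this by tying frequency and amplitude to measured power, and it is formulated in terms of phasors. Virtual Oscillator Control (VOC)~\cite{Johnson14} works in the time domain, by letting the output current drive a simulated nonlinear oscillator.

Sinha, D\"orfler, Johnson, and Dhople~\cite{Sinha} connected the two methods. They showed that the averaged dynamics of a Van der Pol oscillator contain droop laws, computed the coefficients, and argued that the oscillator is in general the faster controller. In their averaged model, however, phase differences decay at a rate equal to the frequency droop times the algebraic connectivity of the network. The droop is normally dictated by regulation and load-sharing requirements, and once it is fixed, retuning the oscillator leaves this rate unchanged. It is then natural to ask what could be gained by embedding the \emph{same} droop laws in some other dynamical system.

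We answer this question for the small-signal synchronization rate in resistive networks, at operating points where the lines carry no current. The controller is not told the network, only that its nonzero Laplacian eigenvalues lie in $[a,b]$. With normalized frequency and voltage droops $n$ and $m$, averaged VOC guarantees the rate $na$.

Our first and main contribution concerns controllers whose linearization is passive, as that of averaged VOC is. The best rate that they can guarantee has supremum
\begin{equation*}
K(a/b)\,na,\qquad K(k):=\int_0^1\frac{dt}{\sqrt{(1-t^2)(1-k^2t^2)}}
\end{equation*}
(Theorem~\ref{thm:passive}). The upper bound covers single- and three-phase controllers of any finite order, involves no averaging, and extends to heterogeneous inverters (Corollary~\ref{cor:het}). A companion bound holds when the network is known exactly: no passive controller with a balanced three-phase output halves a small offset in asymptotic phase even $4\%$ sooner than averaged VOC (Theorem~\ref{thm:finite}).

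Our second contribution shows what happens without passivity. For phasor controllers the supremum is
\begin{equation*}
2n\big/\bigl(\sqrt{m+1/a}-\sqrt{m+1/b}\bigr)^{2}
\end{equation*}
(Theorem~\ref{thm:phasor}). For general time-domain controllers it is infinite (Theorem~\ref{thm:free}). Time-domain control can therefore be arbitrarily faster than phasor control with the same droop laws, but only by giving up passivity.

Earlier studies of inverter speed mostly treat a given controller structure. The design trade-offs of the Van der Pol oscillator are worked out in~\cite{Johnson16}, and its response is compared with droop control in~\cite{Johnson17}. More recently, convergence rates have been expressed through extreme Laplacian eigenvalues~\cite{Wang} and certified by decentralized tests~\cite{Chen}. Peng \emph{et al.}~\cite{Peng} derive a general limit of a different kind, a Bode-type integral constraint on recovery trajectories.

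The closest results that we know are those of Yi, Chai, and Zhang. They found the optimal worst-case rates of scalar discrete-time consensus over an eigenvalue interval, with time-varying gains~\cite{Yi18} and with memory~\cite{Yi21}. The latter work reduces the problem to Tannenbaum's gain-margin problem~\cite{Tannenbaum}. Theorem~\ref{thm:phasor} uses the same reduction, with a determinant argument in the spirit of spectral Nevanlinna--Pick theory~\cite{Agler}. That route needs a time-invariant linearization, so it does not reach Theorem~\ref{thm:passive}. There we make the \emph{line conductance} complex and apply Vesentini's theorem~\cite{Vesentini} to the master stability function~\cite{Pecora}. Subharmonicity in the frequency variable is a classical source of performance bounds~\cite{Boyd}. Our extremal controller realizes a near-optimal function for Zolotarev's problem~\cite{Gonchar} by means of wave variables~\cite{Fettweis}. Finally, periodic controllers are known to enlarge gain margins~\cite{KPT}, and alternating between probing and acting is a known device~\cite{Miller}. What Theorem~\ref{thm:free} adds is that an autonomous oscillator can do this without any change to its droop laws.

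Section~\ref{sec:prelim} sets up the models. Section~\ref{sec:passive} treats passive controllers, and Section~\ref{sec:active} removes passivity. Section~\ref{sec:compare} compares the limits, and Section~\ref{sec:end} lists what remains open.

\section{Notation and Preliminaries}\label{sec:prelim}

\subsection{Mathematical Notation}
We write $\jj$ for the imaginary unit, $\spr$ for the spectral radius, $\one$ for the vector of ones, and a dot for $d/dt$. Three-phase signals are vectors in $\mathbb R^2$, which we identify with $\mathbb C$. Throughout, $0<a<b<\infty$, the nominal frequency is $\omega$, and $T=2\pi/\omega$.

\subsection{Controllers and Their Frequency Droop}
A \emph{controller} is a smooth finite-dimensional system
\begin{equation*}
\dot x=f(x,i),\qquad v=h(x,i),
\end{equation*}
where $i$ is the output current and $v$ the terminal voltage. Both are scalar (single-phase) or both are in $\mathbb R^2$ (three-phase). We require that for $i=0$ there is a $T$-periodic solution $x^\star$ with nonconstant output $v^\star$, that its Floquet multiplier $1$ is simple, and that its other multipliers lie inside the unit circle. The linearization about $x^\star$ is
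\begin{equation}\label{eq:lin}
\delta\dot x=A(t)\delta x-B(t)\delta i,\quad \delta v=H(t)\delta x-D(t)\delta i .
\end{equation}
Let $\psi$ be the periodic solution of $\dot\psi=-A^\tp\psi$ with $\psi^\tp\dot x^\star=1$. The \emph{asymptotic phase} $\vartheta:=\psi^\tp\delta x$ is the time shift with which the inverter would return to its cycle if it were disconnected. It obeys $\dot\vartheta=-\psi^\tp B\,\delta i$. Hence a small capacitive current $\delta i=(q/\omega)\dot v^\star$ shifts the frequency by $-nq$, where
\begin{equation}\label{eq:n}
n:=\frac1T\int_0^T\psi^\tp B\,\dot v^\star\,dt .
\end{equation}
We call $n$ the \emph{frequency droop} of the controller.

\subsection{Network Model and Synchronization Rate}
Inverters $1,\dots,N$ are joined by a connected resistive network. After Kron reduction, $i_j=\sum_\ell\mathcal L_{j\ell}v_\ell$, where we take $\mathcal L$ to be a weighted Laplacian. Equal resistive loads at the terminals may be counted as part of the controllers. For identical controllers, $x_j\equiv x^\star$ is a solution, and its linearization splits into one copy of~\eqref{eq:lin} with
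\begin{equation}\label{eq:mode}
\delta i=\lambda\,\delta v
\end{equation}
for each eigenvalue $\lambda$ of $\mathcal L$. We admit only controllers for which this loop is well posed, meaning that $I+\lambda D(t)$ is invertible for all $t$ and all $\lambda\in[a,b]$. Let $\Phi(\lambda)$ be the monodromy matrix of~\eqref{eq:lin},~\eqref{eq:mode}. The \emph{guaranteed rate} is
\begin{equation*}
\rho[a,b]:=\min_{\lambda\in[a,b]}\Bigl(-\frac1T\log\spr\Phi(\lambda)\Bigr).
\end{equation*}
It is the worst decay rate of small differences between inverters, over all networks with nonzero eigenvalues in $[a,b]$. Each $\lambda$ already occurs for two inverters joined by a conductance $\lambda/2$.

\subsection{Averaged VOC}
In the stationary frame, the averaged Van der Pol dynamics of~\cite{Sinha} read
\begin{equation}\label{eq:voc}
\dot v=\jj\omega v+\frac{\alpha}{2C}\Bigl(1-\frac\beta4|v|^2\Bigr)v-\frac{\kappa}{2C}\,i,
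\end{equation}
with positive parameters $\alpha,\beta,\kappa,C$. Put
\begin{equation*}
r_0=\frac2{\sqrt\beta},\quad n=\frac\kappa{2C},\quad m=\frac\kappa{2\alpha},\quad \frac iv=:p+\jj q .
\end{equation*}
The per-phase active and reactive powers are $p|v|^2/2$ and $-q|v|^2/2$. For constant $p$ and $q$, the steady state is
\begin{equation}\label{eq:droop}
v=r_0\sqrt{1-2mp}\;e^{\jj((\omega-nq)t+\mathrm{const})}.
\end{equation}
These are the embedded droop laws. At open circuit, the coefficients of~\cite[Theorem~1]{Sinha} equal $2n/r_0^2$ and $2m/r_0$. Under~\eqref{eq:mode}, the phase decays at rate $n\lambda$ and the amplitude at rate $n\lambda+\alpha/C$. Thus averaged VOC has $\rho[a,b]=na$.

A three-phase controller \emph{replicates VOC} if~\eqref{eq:droop} is its exact steady state for all sufficiently small constants $p,q$. Its frequency droop~\eqref{eq:n} is then $n$.

\subsection{A Family of Controllers That Replicate VOC}\label{sec:template}
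Let $y=[p,q]^\tp$. Take an exponentially stable linear \emph{filter}
\begin{equation*}
\dot\xi=A_1\xi-B_1y,\qquad [u,\theta]^\tp=H_1\xi-D_1y
\end{equation*}
with smooth $T$-periodic coefficients. Evaluate the coefficients at $\phi/\omega$, where $\phi$ is an angle, and form the controller
\begin{equation}\label{eq:template}
\begin{gathered}
\dot\phi=\omega-nq,\qquad \dot\xi=(\dot\phi/\omega)(A_1\xi-B_1y),\\
v=r_0\sqrt{1+2u}\;e^{\jj(\phi+\theta)} .
\end{gathered}
\end{equation}
If $D_1\ne0$, the last equation is implicit in $v$. Its right side does not depend on $v$ when $i=0$, so it defines a smooth $h$ near the cycle $\phi=\omega t$, $\xi=0$. The linearization consists of the filter together with
\begin{equation}\label{eq:templin}
\delta\dot\phi=-nq,\quad \frac{\delta v}{v^\star}=u+\jj\sigma,\quad \frac{\delta i}{v^\star}=p+\jj q,
\end{equation}
where $\sigma:=\delta\phi+\theta$. So~\eqref{eq:mode} becomes $p=\lambda u$, $q=\lambda\sigma$.

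In~\eqref{eq:template} the filter runs with $\phi/\omega$ as its time. Therefore the controller replicates VOC whenever the periodic response of the filter to each constant $y$ is a constant output with $u=-mp$.

\section{Speed Limits for Passive Controllers}\label{sec:passive}
We call a controller \emph{passive} if there is a continuously differentiable, $T$-periodic, positive definite matrix $P(t)$ such that
\begin{equation}\label{eq:passive}
\frac{d}{dt}\Bigl(\frac12\delta x^\tp P\,\delta x\Bigr)\le-\delta v^\tp\delta i
\end{equation}
along all solutions of~\eqref{eq:lin}. Only the linearization is constrained. Averaged VOC is passive with $P=I/n$. We do not claim that the Van der Pol oscillator is passive before averaging. Our benchmark is always~\eqref{eq:voc}.

\subsection{The Optimal Guaranteed Rate}

\begin{thm}[\bf Speed limit for passive controllers]\label{thm:passive}
\mbox{}
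\begin{enumerate}
\item[(i)] Every passive controller with frequency droop $n$ satisfies
\begin{equation*}
\rho[a,b]\le K(a/b)\,na .
\end{equation*}
\item[(ii)] For all $\omega,r_0,n,m>0$ and $0<\rho<K(a/b)\,na$, some passive three-phase controller replicates VOC and has $\rho[a,b]>\rho$.
\end{enumerate}
\end{thm}

The idea behind (i) is as follows. The droop fixes the slope of the decay rate at $\lambda=0$. Passivity keeps the rate nonnegative for all complex $\lambda$ in the right half-plane, where it is superharmonic. A large rate on $[a,b]$ would then force a large slope at the origin. For (ii), we let a wave circulate in a virtual delay line and reflect it off the network through a sequence of different characteristic resistances. Both parts rest on the next lemma, which is classical in substance and is proved in the Appendix.

\begin{lem}\label{lem:w}
\mbox{}
\begin{enumerate}
\item[(i)] There is a continuous function $w$ from $\{\re z\ge0\}$ to $[0,1]$ that is harmonic in $\{\re z>0\}\setminus[a,b]$, equals $1$ on $[a,b]$, vanishes on the imaginary axis and at infinity, and satisfies $w(z)=z/(aK(a/b))+o(z)$ as $z\downarrow0$.
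\item[(ii)] If $0<\rho<K(a/b)\,na$, there are rational $R_1,\dots,R_J>0$ such that
\begin{equation}\label{eq:zol}
\max_{\lambda\in[a,b]}\prod_{k=1}^J|\Gamma_k(\lambda)|<e^{-\rho\tau},
\end{equation}
where $\Gamma_k(\lambda):=\frac{1-\lambda R_k}{1+\lambda R_k}$ and $\tau:=\frac2n\sum_kR_k$.
\end{enumerate}
\end{lem}

\begin{lem}\label{lem:max}
Let $\Phi(z)$ be a holomorphic, invertible matrix function on $\re z>0$ with $\spr\Phi(z)\le1$. Suppose that it has an eigenvalue $1-\mu Tz+o(z)$ as $z\downarrow0$, with $\mu$ real. If $\spr\Phi\le e^{-\rho T}$ on $[a,b]$, then $\rho\le K(a/b)\,\mu a$.
\end{lem}

\begin{IEEEproof}
Vesentini's theorem~\cite{Vesentini,Ransford} states that the logarithm of the spectral radius of a holomorphic matrix function is subharmonic. Thus $U:=T^{-1}\log\spr\Phi$ is continuous, subharmonic, and nonpositive. The function $U+\rho w$ is subharmonic in $\{\re z>0\}\setminus[a,b]$, and its upper limit is nonpositive on $[a,b]$, on the imaginary axis, and at infinity. By the maximum principle, $U\le-\rho w$. As $z\downarrow0$,
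\begin{equation*}
-\mu z+o(z)\le U(z)\le-\frac{\rho z}{aK(a/b)}+o(z),
\end{equation*}
which gives the claim.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:passive}]
Step 1 proves (i). Steps 2--4 prove (ii).

\underline{\em 1) Complex conductances:}
Setting $\delta x=0$ in~\eqref{eq:passive} shows that $D+D^\tp$ is positive semidefinite. So $\lambda^{-1}I+D$ is invertible for $\re\lambda>0$. The closed-loop matrix $A-\lambda B(I+\lambda D)^{-1}H$, and with it $\Phi(\lambda)$, is therefore holomorphic for $\re\lambda>0$ and also near $\lambda=0$. Apply~\eqref{eq:passive} to the real and imaginary parts of a complex solution:
\begin{equation*}
\frac{d}{dt}\Bigl(\frac12\delta x^*P\,\delta x\Bigr)\le-(\re\lambda)\,|\delta v|^2\le0 .
\end{equation*}
Hence $\spr\Phi(\lambda)\le1$ for $\re\lambda>0$. The simple eigenvalue $1$ of $\Phi(0)$ has right eigenvector $\dot x^\star(0)$ and left eigenvector $\psi(0)$. Since $H\dot x^\star=\dot v^\star$, variation of constants gives its derivative as
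\begin{equation*}
\psi(0)^\tp\Phi'(0)\,\dot x^\star(0)=-\int_0^T\psi^\tp BH\dot x^\star\,dt=-nT .
\end{equation*}
Lemma~\ref{lem:max} with $\mu=n$ proves (i).

\underline{\em 2) A ring with $J$ taps:}
We use~\eqref{eq:template}. The amplitude part of the filter is
\begin{equation}\label{eq:amp}
\dot u=-\nu(u+mp),\qquad\nu>\rho .
\end{equation}
It satisfies $\frac d{dt}\frac{u^2}{2\nu m}\le-up$, and under $p=\lambda u$ it decays faster than $\rho$. It remains to design the channel from $q$ to $\sigma$.

Take $R_k$ from Lemma~\ref{lem:w}. Write $R_k=\ell_k\eta$ with positive integers $\ell_k$, where $\eta>0$ can be made as small as we like. Set
\begin{equation*}
M=2\sum_k\ell_k,\qquad c=\frac n\eta=\frac M\tau,\qquad d_k=\frac{2\ell_k}M .
\end{equation*}
Then $\sum_kd_k=1$ and $nMd_k=2cR_k$.

Place $M$ nodes on a directed ring, with shift matrix $(S\zeta)_l=\zeta_{l-1}$. Mark $J$ links so that $\ell_k+\ell_{k+1}$ nodes lie between marked links $k$ and $k+1$, cyclically. Let $e_k^-$ and $e_k^+$ be the unit vectors of the tail and head of link $k$, and put
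\begin{equation*}
g_k=e_k^--e_k^+,\qquad A_0=c(S-I)+\frac c2\sum_kg_kg_k^\tp .
\end{equation*}
Since $\zeta^\tp(S-I)\zeta=-\frac12\sum_l(\zeta_l-\zeta_{l-1})^2$, we have $\zeta^\tp A_0\zeta\le0$. Define \emph{system $k$}, with state $\zeta\in\mathbb R^M$, by
\begin{equation}\label{eq:sysk}
\begin{split}
\dot\zeta&=A_0\zeta-nM\Bigl(\frac{g_kg_k^\tp\zeta}{4R_k}+e_k^+q\Bigr),\\
\sigma&=(e_k^-)^\tp\zeta-R_kq .
\end{split}
\end{equation}
All $J$ systems share the storage function $V=|\zeta|^2/(2nM)$:
\begin{equation}\label{eq:diss}
\begin{split}
\dot V+\sigma q&\le-\frac{(g_k^\tp\zeta)^2}{4R_k}+(g_k^\tp\zeta)q-R_kq^2\\
&=-\frac{(g_k^\tp\zeta-2R_kq)^2}{4R_k}\le0 .
\end{split}
\end{equation}
Their state matrices annihilate $\one$ from both sides. Writing $\zeta=\delta\phi\,\one+\xi$ with $\one^\tp\xi=0$, we get $\delta\dot\phi=-nq$, an equation for $\xi$ that does not involve $\delta\phi$, and $\sigma=\delta\phi+\theta$ with $\theta=(e_k^-)^\tp\xi-R_kq$. This is the form~\eqref{eq:templin}.

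In system $k$, the feedback $q=\lambda\sigma$ gives $q=\lambda(e_k^-)^\tp\zeta/(1+\lambda R_k)$. The average of the $J$ closed-loop matrices with weights $d_k$ is
\begin{equation}\label{eq:avg}
c(S-I)-c\sum_k\frac{2\lambda R_k}{1+\lambda R_k}e_k^+(e_k^-)^\tp=c(S_\lambda-I),
\end{equation}
where $S_\lambda$ is the shift with weight $\Gamma_k(\lambda)$ on link $k$. Because $S_\lambda^M=\prod_k\Gamma_k(\lambda)\,I$, the eigenvalues of~\eqref{eq:avg} have real parts at most
\begin{equation*}
\frac M\tau\Bigl(\prod_k|\Gamma_k(\lambda)|^{1/M}-1\Bigr).
\end{equation*}
By~\eqref{eq:zol}, this is less than $-\rho$ on all of $[a,b]$ once $M$ is large. Fix $\eta$ accordingly.

\underline{\em 3) Sharing one terminal among the taps:}
Divide the circle $\mathbb R/\mathbb Z$ into arcs of lengths $d_k$, and convolve their indicator functions with a mollifier. This yields smooth functions $\chi_k\ge0$ with sum $1$ and means $d_k$. Combine the right sides of~\eqref{eq:sysk} with weights $\chi_k(t/T_0)$, where $T/T_0$ is an integer. The inequality $\dot V+\sigma q\le0$ and the form~\eqref{eq:templin} are preserved by convex combinations.

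Let $\bar A(\lambda)$ be the time average of the closed-loop matrix of the combined system. It does not depend on $T_0$, and $\bar A(0)=c(S-I)$. The closed-loop matrix is uniformly bounded, and outside the short transitions it equals that of one of the systems~\eqref{eq:sysk}. Hence $\bar A(\lambda)$ tends to~\eqref{eq:avg}, uniformly on $[a,b]$, as the mollifier narrows. Fix the mollifier so that all eigenvalues of $\bar A(\lambda)$ have real parts below $-\rho$ for all $\lambda\in[a,b]$.

\underline{\em 4) Removing the ripple:}
Now let $T_0\to0$. With $q=0$, the transition matrix over one period $T_0$ is $I+T_0c(S-I)+O(T_0^2)$. Since $S-I$ is Hurwitz on $\one^\perp$, the filter is exponentially stable for small $T_0$. By the same expansion, its periodic response to $q\equiv1$ is $\bar\xi+O(T_0)$, where $\bar\xi\in\one^\perp$ solves
\begin{equation*}
c(S-I)\bar\xi-2c\sum_kR_ke_k^+=-n\one .
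\end{equation*}
Thus $\bar\xi$ increases by $\eta$ across an unmarked link, and by $\eta-2R_k$ across link $k$. From the tail of link $k$ to the tail of link $k+1$, it increases by
\begin{equation*}
(\ell_k+\ell_{k+1})\eta-2R_k=R_{k+1}-R_k .
\end{equation*}
So $(e_k^-)^\tp\bar\xi-R_k$ does not depend on $k$, and the periodic output $\theta^\circ(t)$ for $q\equiv1$ is constant up to $O(T_0)$.

Put $r(t)=\theta^\circ(t)-\min\theta^\circ$, and subtract $r(t)q$ from the output $\theta$. The response to constant $q$ is now exactly constant, so the controller replicates VOC. Since $r\ge0$, we still have $\dot V+\sigma q\le0$. As $\delta v^\tp\delta i=r_0^2(up+\sigma q)$, the controller is passive with storage $r_0^2(V+u^2/(2\nu m))$.

Finally, $r=O(T_0)$, so the closed-loop transition matrix over one period $T_0$ is $I+T_0(\bar A(\lambda)+O(T_0))$, uniformly on $[a,b]$. Its spectral radius is below $e^{-\rho T_0}$ for small $T_0$. Hence $\rho[a,b]>\rho$.
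\end{IEEEproof}

\subsection{Heterogeneous Inverters on a Given Network}
The upper bound survives if each controller is tailored to its position in a given network, provided that the overall line strength remains uncertain.

\begin{cor}[\bf Heterogeneous controllers]\label{cor:het}
Consider $N\ge2$ passive controllers with a common waveform $v^\star$ and frequency droops $n_j$. Let $\mathcal L$ be connected, and let $\mu_2$ be the smallest positive eigenvalue of $\diag\{n_j\}\mathcal L$. For every $\chi>1$ there is a $z\in[1,\chi]$ such that the synchronous orbit of the network $z\mathcal L$ has a Floquet mode, other than the common time shift, with decay rate at most $K(1/\chi)\,\mu_2$.
\end{cor}

For comparison, the phase differences of averaged VOC with gains $\kappa_j=2Cn_j$ decay at rate $z\mu_2\ge\mu_2$. The $n_j$ are positive by~\eqref{eq:lossless} below.

\begin{IEEEproof}
Stack the linearizations and let $\mathcal L$ act on each voltage component. Suppose that $\re z>0$ and $(I+zD\mathcal L)y=0$. Then $z^{-1}y^*\mathcal Ly+(\mathcal Ly)^*D\mathcal Ly=0$. Taking real parts gives $\mathcal Ly=0$, and so $y=0$. Thus the loop is well posed. As in Step~1, the network monodromy matrix is holomorphic in $z$, and it does not increase the sum of the storage functions. It fixes the common time shift $(\dot x_j^\star(0))_j$. Let $\Phi(z)$ be the induced map on the quotient by this vector.

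At $z=0$, the multiplier $1$ of the network is semisimple with multiplicity $N$. By first-order perturbation theory~\cite[Ch.~II]{Kato}, it splits into multipliers $1-\mu Tz+o(z)$, where $\mu$ ranges over the eigenvalues of the matrix with entries
\begin{equation*}
\frac1T\int_0^T\psi_j^\tp B_j\,\mathcal L_{j\ell}\,\dot v^\star\,dt=n_j\mathcal L_{j\ell}.
\end{equation*}
The multiplier with $\mu=\mu_2$ differs from $1$ for small $z>0$, so it is an eigenvalue of $\Phi(z)$. Apply Lemma~\ref{lem:max} on $[1,\chi]$.
\end{IEEEproof}

\subsection{Exactly Known Networks}
Since $K(k)\to\infty$ as $k\to1$, Theorem~\ref{thm:passive} does not limit the asymptotic rate when $\lambda$ is known. The initial transient is still limited.

\begin{thm}[\bf Decay of a phase offset]\label{thm:finite}
Consider a passive three-phase controller with $v^\star=r_0e^{\jj\omega t}$ and frequency droop $n$. Let the mode~\eqref{eq:mode}, with $\lambda>0$, start from a pure phase offset $\delta x(0)=\dot x^\star(0)$. Then
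\begin{equation}\label{eq:finite}
\vartheta(t)\ge\frac{2-n\lambda t}{2+n\lambda t},\qquad t\ge0 .
\end{equation}
For each fixed $t$ and $\lambda$, passive controllers that replicate VOC come arbitrarily close to equality.
\end{thm}

Halving the offset therefore takes time at least $\frac23(n\lambda)^{-1}$. Averaged VOC has $\vartheta(t)=e^{-n\lambda t}$ and needs $(\log2)(n\lambda)^{-1}\approx0.693\,(n\lambda)^{-1}$.

\begin{IEEEproof}
\underline{\em 1) The phase direction is lossless:}
The right side of~\eqref{eq:passive} minus the left side is a nonnegative quadratic form in $(\delta x,\delta i)$. Along the periodic solution $(\dot x^\star,0)$ it integrates to zero, so $(\dot x^\star,0)$ lies in its kernel at every time. Hence $E:=\dot x^{\star\tp}P\dot x^\star$ is constant, and $\frac d{dt}(\dot x^{\star\tp}P\,\delta x)=-\dot v^{\star\tp}\delta i$ along every solution. It follows, for any passive controller, that $\psi=P\dot x^\star/E$ and
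\begin{equation}\label{eq:lossless}
\dot\vartheta=-\frac{\dot v^{\star\tp}\delta i}E,\qquad n=\frac1{ET}\int_0^T|\dot v^\star|^2dt>0 .
\end{equation}

\underline{\em 2) The bound:}
Here $|\dot v^\star|^2\equiv nE$. The Cauchy--Schwarz inequality gives $\delta x^\tp P\,\delta x\ge E\vartheta^2$. So~\eqref{eq:passive} yields $\lambda\int_0^t|\delta v|^2\le E(1-\vartheta^2)/2$, and in particular $|\vartheta|\le1$. By~\eqref{eq:lossless},
\begin{equation*}
(1-\vartheta)^2\le\frac{\lambda^2}{E^2}\,nEt\int_0^t|\delta v|^2\le\frac{n\lambda t}2(1-\vartheta^2).
\end{equation*}
If $\vartheta=1$ there is nothing to prove. Otherwise, dividing by $1-\vartheta$ gives~\eqref{eq:finite}.

\underline{\em 3) Sharpness:}
For $t>0$, use~\eqref{eq:amp} and~\eqref{eq:sysk} with $J=1$, $R_1=nt/2$, and $\eta=2R_1/M$ for even $M$. This filter is time invariant, and $ct=M$. By~\eqref{eq:avg},
\begin{equation*}
\vartheta(t)=\sum_{l\ge0}e^{-M}\frac{M^l}{l!}\cdot\frac{\one^\tp S_\lambda^l\one}M .
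\end{equation*}
The last factor is the value at $l/M$ of the piecewise linear function that equals $\Gamma_1^k$ at each integer $k\ge0$. This function is bounded and continuous, and the Poisson weights concentrate at $l/M=1$. So $\vartheta(t)\to\Gamma_1(\lambda)$ as $M\to\infty$, and $\Gamma_1(\lambda)$ is the right side of~\eqref{eq:finite}.
\end{IEEEproof}

\section{Phasor \& Time-Domain Controllers Without Passivity}\label{sec:active}

\subsection{Phasor Controllers}
A \emph{phasor controller} is a three-phase controller with $v^\star=r_0e^{\jj\omega t}$ whose linearization is time invariant in the rotating frame. Examples are droop control with arbitrary linear power filters, virtual synchronous machines, dispatchable VOC~\cite{Colombino}, and~\eqref{eq:voc}. Such a controller has a real $2\times2$ impedance $Z(s)$, defined by $\delta v/v^\star=-Z(s)\,(\delta i/v^\star)$. It has the droop laws~\eqref{eq:droop} to first order when
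\begin{equation}\label{eq:Zdroop}
Z(s)=\begin{bmatrix}m+O(s)&O(s)\\O(1)&n/s+O(1)\end{bmatrix},\qquad s\to0 .
\end{equation}

\begin{thm}[\bf Speed limit for phasor controllers]\label{thm:phasor}
Let $n,m>0$. Every phasor controller that satisfies~\eqref{eq:Zdroop} has
\begin{equation*}
\rho[a,b]\le\rho^*:=\frac{2n}{\bigl(\sqrt{m+1/a}-\sqrt{m+1/b}\bigr)^2}.
\end{equation*}
For each $0<\rho<\rho^*$, some phasor controller replicates VOC and has $\rho[a,b]=\rho$.
\end{thm}

If $Z$ is diagonal, the classical scalar gain-margin argument~\cite{Tannenbaum} applies to $Z_{22}$ and gives the bound $2n/(1/a-1/b)$, for which we claim no novelty. That value is strictly smaller than $\rho^*$. Decoupling amplitude from phase therefore loses attainable speed, and with coupling the voltage droop enters the limit.

\begin{IEEEproof}
Put $R_-=1/b$, $R_+=1/a$, $\Delta=R_+-R_-$, and $\gamma_\pm=\sqrt{m+R_\pm}$. Then $\Delta=\gamma_+^2-\gamma_-^2$.

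\underline{\em 1) Upper bound:}
Suppose that $\rho:=\rho[a,b]>0$. For $R\in[R_-,R_+]$, the poles of $Y_R:=(RI+Z)^{-1}$ are closed-loop eigenvalues for $\lambda=1/R$. So $Y_R$ is holomorphic on $\Omega=\{\re s>-\rho\}$. Let $X=I+\Delta Y_{R_-}$. For $t\ge0$ and $R=R_-+\Delta/(1+t)$, we have $X+tI=(1+t)(RI+Z)Y_{R_-}$, and therefore
\begin{equation*}
(X+tI)^{-1}=\frac{I-(R-R_-)Y_R}{1+t}.
\end{equation*}
The right side is holomorphic on $\Omega$. Hence $X(s)$ has no eigenvalue in $(-\infty,0]$ for any $s\in\Omega$. Its principal square root is holomorphic and has eigenvalues in the open right half-plane. Consequently
\begin{equation*}
F:=\frac{\det(\sqrt X-I)}{\det(\sqrt X+I)}=\frac{\Delta^2\det Y_{R_-}}{\det(\sqrt X+I)^2}
\end{equation*}
is holomorphic on $\Omega$, with $|F|<1$. By~\eqref{eq:Zdroop},
\begin{equation*}
\det Y_{R_-}=\frac{s}{n\gamma_-^2}+O(s^2),\quad X(0)=\diag\Bigl\{\frac{\gamma_+^2}{\gamma_-^2},1\Bigr\}.
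\end{equation*}
Thus $F(0)=0$ and $F'(0)=(\gamma_+-\gamma_-)^2/(4n)$. The Schwarz lemma gives $|F(s)|\le|s/(s+2\rho)|$. So $F'(0)\le1/(2\rho)$, which is $\rho\le\rho^*$.

\underline{\em 2) Construction:}
Let $0<\rho<\rho^*$ and $R_0=\gamma_+\gamma_--m$. For $R\in[R_-,R_+]$ and $\gamma=\sqrt{m+R}$,
\begin{equation*}
\frac{(R-R_0)^2}{R+m}=\Bigl(\gamma-\frac{\gamma_+\gamma_-}\gamma\Bigr)^2\le(\gamma_+-\gamma_-)^2 .
\end{equation*}
We can therefore choose $\eta>0$ so that
\begin{equation}\label{eq:eta}
\frac{2n(R+m)}{(R-R_0)^2+\eta^2}\ge\rho\quad\text{for all }R\in[R_-,R_+].
\end{equation}
With $d=\sqrt{(m+R_0)^2+\eta^2}$, define $Z=GZ^0G^{-1}$, where
\begin{gather*}
Z^0=\begin{bmatrix}m&d\\-d&-m-2R_0+\frac{2n\rho}{s(s+2\rho)}\end{bmatrix},\\
G=\begin{bmatrix}1&g\\0&1\end{bmatrix},\qquad g(s)=-\frac dn\,\frac{2\rho s}{s+2\rho}.
\end{gather*}
The entries are $Z_{11}=m-gd$, $Z_{12}=d+g(Z^0_{22}-Z_{11})$, $Z_{21}=-d$, and $Z_{22}=Z^0_{22}+gd$. Since $gZ^0_{22}\to-d$ as $s\to0$, condition~\eqref{eq:Zdroop} holds. The matrix $Z-\diag\{0,n/s\}$ is proper, and all its poles are at $-2\rho$. Use a minimal realization of its negative as the filter in~\eqref{eq:template}. The resulting phasor controller has impedance $Z$ and replicates VOC.

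By similarity,
\begin{equation*}
\det(RI+Z)=(R-R_0)^2+\eta^2+\frac{2n\rho(R+m)}{s(s+2\rho)} .
\end{equation*}
This is nonzero at $s=\infty$, so the loop is well posed. The closed-loop eigenvalues are its two zeros and possibly $-2\rho$. By~\eqref{eq:eta}, both zeros have real part $-\rho$.
\end{IEEEproof}

\subsection{Time-Domain Controllers}
When both restrictions are dropped, the droop laws impose no limit on the guaranteed rate.

\begin{thm}[\bf No speed limit in general]\label{thm:free}
For all $\omega,r_0,n,m,\rho>0$, there is a three-phase controller with four states and no direct feedthrough that replicates VOC and has $\rho[a,b]>\rho$.
\end{thm}

The controller divides each AC cycle into thirds. In the first, it records $q$. In the second, it holds $q$ at the recorded value and measures the effort that this takes. No effort is needed if $q$ is drawn by a load, but effort is needed if $q$ comes from a phase difference. In the last third, it removes the part of $q$ that came from a phase difference.

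\begin{IEEEproof}
Let $\tau=T/3$. For the moment, let $\chi_1,\chi_2,\chi_3$ be the indicator functions of three consecutive thirds of the circle, evaluated at $\phi$. Take $u$ as in~\eqref{eq:amp}, $v=r_0\sqrt{1+2u}\,e^{\jj\phi}$, a gain $k>0$, and
\begin{align*}
\dot\phi&=\omega-nq-k\chi_2\cdot(q-\xi_1)-k\chi_3\cdot(q-\xi_1-\xi_2),\\
\dot\xi_1&=k\chi_1\cdot(q-\xi_1),\\
\dot\xi_2&=-k\chi_1\xi_2+\frac k{n\tau}\chi_2\cdot(q-\xi_1).
\end{align*}
For constant $p,q$, the values $u=-mp$, $\xi_1=q$, $\xi_2=0$ give~\eqref{eq:droop}, whatever the functions $\chi_l$ are. The linearization has the same form, with $\chi_l$ evaluated at $\omega t$. For $i=0$ it is triangular, with multipliers $1$, $e^{-k\tau}$, $e^{-k\tau}$, and $e^{-\nu T}$.

Close the loop by $q=\lambda\,\delta\phi$, and use the state $(q,\xi_1,\xi_2)$. As $k\to\infty$, the transition maps of the three thirds converge, uniformly for $\lambda\in[a,b]$, to
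\begin{align*}
(q,\xi_1,\xi_2)&\mapsto e^{-n\lambda\tau}(q,\;q,\;0),\\
(q,\xi_1,\xi_2)&\mapsto\Bigl(\xi_1,\;\xi_1,\;\xi_2-\xi_1-\frac{\xi_1-q}{n\lambda\tau}\Bigr),\\
(q,\xi_1,\xi_2)&\mapsto(\xi_1+\xi_2,\;\xi_1,\;\xi_2).
\end{align*}
Indeed, in the first third $\dot q=-n\lambda q$, while $\xi_1$ and $\xi_2$ relax at rate $k$ to $q$ and $0$. In the other two, $q$ relaxes at rate $\lambda(n+k)$ to $k\xi_1/(n+k)$ and to $k(\xi_1+\xi_2)/(n+k)$, respectively. In the second third we also integrate the identity $n\tau\dot\xi_2=-\dot q/\lambda-nq$.

The composition of the three limits is $(q,\xi_1,\xi_2)\mapsto e^{-n\lambda\tau}(0,q,-q)$, which is nilpotent. So for some finite $k$ we have $\spr\Phi(\lambda)<e^{-\rho T}$ on $[a,b]$.

Fix this $k$ and mollify the $\chi_l$, which makes the controller smooth. The steady states and the multipliers for $i=0$ do not change. By Gronwall's inequality, $\Phi(\lambda)$ depends continuously on the $\chi_l$ in the $L^1$ norm, uniformly on $[a,b]$. The strict inequality therefore persists for a narrow mollifier.
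\end{IEEEproof}

\section{Comparison With Virtual Oscillator Control}\label{sec:compare}
Table~\ref{tab} evaluates the limits as multiples of the rate $na$ of averaged VOC.

\begin{table}[h]
\caption{Supremum of $\rho[a,b]/(na)$ for fixed droop laws.}\label{tab}
\centering
\begin{tabular}{lccc}
\hline
Controller class & $b=2a$ & $b=10a$ & $b\to\infty$\\
\hline
Averaged VOC & $1$ & $1$ & $1$\\
Passive & $1.686$ & $1.575$ & $\pi/2$\\
Phasor, with $ma=1/4$ & $31.5$ & $7.22$ & $3+\sqrt5$\\
Unrestricted & $\infty$ & $\infty$ & $\infty$\\
\hline
\end{tabular}
\end{table}

The value $ma=1/4$ comes from~\cite[Theorem~2]{Sinha}. Without loads, the parameter condition of that theorem reads $4(1-t)^3\ge27t^2$ with $t=\kappa\mathcal L_{jj}/\alpha$, which means $t\le1/4$. Since every eigenvalue satisfies $\lambda\le2\max_j\mathcal L_{jj}$, this gives $m\lambda\le1/4$. The ratio $\rho^*/(na)$ increases with $ma$, so the phasor row is an upper bound throughout that regime.

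\begin{rem}[Nature of the constructions]
Our controllers serve to show that the limits are exact, and we do not propose them for implementation. Those of Theorem~\ref{thm:passive} use high order and fast modulation, and their common-mode ($\lambda=0$) internal dynamics may be slow. Those of Theorems~\ref{thm:passive}--\ref{thm:phasor} have direct feedthrough, and that of Theorem~\ref{thm:free} uses high gain. Noise, saturation, and line inductance are not modeled.
\end{rem}

\section{Concluding Remarks}\label{sec:end}
For resistive networks without steady-state line currents, we determined how far the small-signal synchronization rate of averaged VOC can be improved while its droop laws are kept: i)~by the factor $K(a/b)$ with passive controllers, ii)~by an explicit factor involving the voltage droop with phasor controllers, and iii)~without bound otherwise. We have not found the exact limit for controllers that are both passive and of phasor type. Operating points with line currents, and networks with line dynamics, also remain open.

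\appendix[Proof of Lemma~\ref{lem:w}]
(i) Write $k=a/b$ and $K=K(k)$. The Schwarz--Christoffel map
\begin{equation*}
W(z)=\frac1K\int_0^{z/a}\frac{dt}{\sqrt{(1-t^2)(1-k^2t^2)}}
\end{equation*}
takes the first quadrant onto a rectangle with base $[0,1]$~\cite{Nehari}. It sends the positive imaginary axis, $[0,a]$, $[a,b]$, and $[b,\infty)$ to the left, bottom, right, and top sides, respectively, and infinity to the upper left corner. Put $w=\re W$, and extend it by $w(\bar z)=w(z)$. The imaginary part of $W$ is constant on $(0,a)$ and on $(b,\infty)$, so by Schwarz reflection $w$ is harmonic across these intervals. The boundary values follow from the correspondence of sides, and $W'(0)=1/(aK)$.

(ii) The function $w$ is harmonic off $[a,b]$ and attains its maximum at every point of $[a,b]$. It is therefore superharmonic in the right half-plane, and it vanishes on the boundary. By the Riesz decomposition theorem~\cite{Ransford}, it is the Green potential of a finite positive measure $\mu$ on $[a,b]$:
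\begin{equation*}
w(z)=\int\mathcal G(z,x)\,d\mu(x),\qquad\mathcal G(z,x)=\log\Bigl|\frac{x+z}{x-z}\Bigr| .
\end{equation*}
Differentiating at $z=0$ gives $\int(2/x)\,d\mu=1/(aK)$.

Choose $\gamma$ with $\rho/(naK)<\gamma<1$. The kernels $\mathcal G_\Lambda=\min\{\mathcal G,\Lambda\}$ are continuous on $[a,b]^2$. As $\Lambda\to\infty$, their potentials increase to $1$ on $[a,b]$, uniformly by Dini's theorem. Fix $\Lambda$ so that $\int\mathcal G_\Lambda(\lambda,x)\,d\mu(x)>\gamma$ for all $\lambda\in[a,b]$.

Approximate $\mu$ weakly by measures $\epsilon\sum_{l=1}^J\delta_{x_l}$, where $\epsilon=\mu([a,b])/J$ and the $x_l\in[a,b]$ are rational. Since $\mathcal G_\Lambda$ is uniformly continuous, a good enough approximation satisfies, for all $\lambda\in[a,b]$,
\begin{equation*}
\epsilon\sum_l\mathcal G(\lambda,x_l)\ge\epsilon\sum_l\mathcal G_\Lambda(\lambda,x_l)>\gamma>\frac\rho n\,\epsilon\sum_l\frac2{x_l}.
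\end{equation*}
With $R_l=1/x_l$, we have $\mathcal G(\lambda,x_l)=-\log|\Gamma_l(\lambda)|$, and~\eqref{eq:zol} follows.\hfill$\blacksquare$

\end{document}
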